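# Weight-Independent Bounds for Search Directions Beyond Linear Programming: Two Converses to Dikin's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The search direction of an interior point method solves a weighted least-squares problem. In linear programming the weights are diagonal, and Dikin's theorem bounds the solution operator in terms of the constraint matrix $A$ alone. This bound underlies the stability analyses that need no nondegeneracy assumption. We prove two converses that describe when it survives for nondiagonal weights.

First, we fix $A$ and use the barrier Hessians of a product of nonnegative, second-order, semidefinite, $p$-norm ($1<p<\infty$), three-dimensional power, and exponential cones. The bound holds if and only if, in every block, either the rows of $A$ or its null vectors are multiples of one interior vector. The conic program then reduces to a linear program. The same condition characterizes when optimal solutions obey a Lipschitz proximity bound in the right-hand side, uniformly in the cost. For symmetric cones with the log-determinant barrier, every other $A$ has worst-case growth at least of order $\kappa^{1/6}$ in the condition number $\kappa$ of the weights, and this exponent is sharp.

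Second, an arbitrary family of positive definite weights admits the bound for every $A$ if and only if all its members have the form $UDU^T$, with one fixed matrix $U$ and nonnegative diagonal $D$.

## 1 Introduction

We study the conic primal-dual pair

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\in K^*, \tag{1}$$

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+s=c,\ s\in K. \tag{2}$$

Here $A\in\mathbb R^{m\times n}$ has rank $m$. The space is divided into blocks, $\mathbb R^n=V_1\times\dots\times V_p$, and $K=K_1\times\dots\times K_p$. Each $K_i\subset V_i$ is a closed, pointed, convex cone with nonempty interior, and $K^*$ is the dual cone.

Let $\phi=\sum_i\phi_i$, where $\phi_i$ is a logarithmically homogeneous self-concordant barrier for $K_i$ [14]. The central path consists of the feasible points with $x=-\mu\nabla\phi(s)$, $\mu>0$. Linearization gives

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \Delta x+\mu H\Delta s=r,$$

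where $H=\nabla^2\phi(s)$ and $r$ is a residual. With $v=-(\mu H)^{-1}r$, the dual step solves

$$\min_{\Delta y}\ \|H^{1/2}(A^T\Delta y-v)\|. \tag{3}$$

In linear programming $H$ is diagonal. Hough and Vavasis [11] solve (3) in that case with an error bound independent of $H$, and Hough [10] extends their complete orthogonal decomposition (COD) algorithm to $\Delta x$ and $\Delta s$. Near-degeneracy does not affect these bounds. Hough [10, §5] leaves open whether the approach applies to nondiagonal $H$. She points out one possible route, a decomposition of Forsgren [8] that reduces diagonally dominant weights to diagonal ones.

This paper determines how far weight-independent bounds extend. In §2 we recall the diagonal theory and isolate the mechanism by which it can fail. The main result, Theorem 2 in §3, lists all matrices $A$ that have such a bound when $K$ is a product of the usual cones of conic optimization. Theorem 3 gives the sharp minimal rate of failure for symmetric cones. In §4 we show that Forsgren's type of decomposition is the only way for a family of weights to have a bound for every $A$. Consequences for floating-point algorithms appear in §5, followed by related work and conclusions.

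## 2 Bounding $\Delta y$

Unmarked norms are Euclidean, $\|z\|_H^2=z^THz$, and $\kappa(H)$ is the spectral condition number. Put $L=\operatorname{range}(A^T)$. The matrix

$$P_H=A^T(AHA^T)^{-1}AH$$

is the $H$-orthogonal projection onto $L$, and $A^T\Delta y=P_Hv$. For a family $\mathcal H$ of symmetric positive definite matrices, define

$$\chi_A(\mathcal H)=\sup_{H\in\mathcal H}\|(AHA^T)^{-1}AH\|,\qquad \bar\chi_A(\mathcal H)=\sup_{H\in\mathcal H}\|P_H\|.$$

Since $A$ has full row rank, these are finite or infinite together.

**Theorem 1** (Dikin [6], Stewart [19], Todd [21]). *If $\mathcal D$ is the family of positive definite diagonal matrices, then $\chi_A(\mathcal D)<\infty$ for every $A$ of full row rank.*

One proof [1, 6] uses an identity that we need later. If $N$ is $n\times m$ of rank $m$ and $D=\operatorname{diag}(h)$ is positive definite, then

$$(N^TDN)^{-1}N^TDv=\frac{\sum_B h_B\delta_B^2\,N_B^{-1}v_B}{\sum_B h_B\delta_B^2}. \tag{4}$$

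Here $B$ ranges over the sets of $m$ rows with $\delta_B=\det N_B\neq0$, and $h_B=\prod_{j\in B}h_j$.

The corresponding notion of stability is due to Vavasis [22]. We state it for a general family.

**Definition 1.** *An algorithm for (3) is stable for $(A,\mathcal H)$ if its output satisfies*

$$\|\Delta y-\Delta\hat y\|\le\epsilon\, f\,\|v\|,$$

*where $\epsilon$ is the unit roundoff and $f$ is independent of $H\in\mathcal H$ and $v$.*

Large projections arise when $L$ makes a small nonzero angle with a subspace on which the weights are light. For a subspace $E$, let $S_E:L\to E^\perp$ be the orthogonal projection onto $E^\perp$, restricted to $L$. Its kernel is $L\cap E$, and its singular values depend continuously on $E$. Suppose $\sigma>0$ is a singular value with unit right singular vector $l\in L$. Write $l=\eta+\xi$ with $\eta\in E$ and $\xi\in E^\perp$. Then

$$\|\xi\|=\sigma,\qquad u^T\xi=\sigma^2\,u^Tl\quad\text{for all }u\in L. \tag{5}$$

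We say that $H$ has *gap $T$ at $E$* if, for some $\alpha>0$,

$$\|z\|_H^2\le\alpha\|z\|^2\ \ (z\in E),\qquad \|z\|_H^2\ge\alpha T\operatorname{dist}(z,E)^2\ \ (z\in\mathbb R^n).$$

**Lemma 1.** *If $H$ has gap $T$ at $E$, and $S_E$ has a singular value $\sigma\ge2/\sqrt T$, then $\|P_H\|\ge1/(2\sigma)$.*

**Proof:** Take $l,\eta,\xi$ as above and put $u=P_H\eta$. Then $\|u\|_H^2\le\|\eta\|_H^2\le\alpha$, so $\operatorname{dist}(u,E)\le T^{-1/2}$. By (5),

$$\sigma^2|u^Tl|=|u^T\xi|\le\sigma T^{-1/2},$$

and hence $|u^Tl|\le1/2$. Thus $P_H\xi=l-u$ has norm at least $1/2$, while $\|\xi\|=\sigma$. $\square$

## 3 Barrier Weights

In this section $A$ is fixed and

$$\mathcal H_\phi=\{\nabla^2\phi(s):s\in\operatorname{int}K\}.$$

Every member occurs on the central path of some instance with matrix $A$: take $c=s$ and $b=-A\nabla\phi(s)$. We call $(b,c)$ *regular* if both (1) and (2) are strictly feasible. Problem (1) then has a nonempty compact optimal set.

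A small example shows what can happen. Minimize $\delta X_{11}+X_{22}$, with $0<\delta<1$, over positive semidefinite $2\times2$ matrices subject to one constraint. If the constraint is $\operatorname{tr}X=b$, the solution has norm $b$ for every $\delta$. If it is $X_{12}=b$, the solution has $X_{11}=|b|/\sqrt\delta$, so the constraint matrix does not control the sensitivity to $b$. We will see that the first behavior is exceptional.

**Definition 2.** *A cone is standard if it is one of the following:*

1. *an irreducible symmetric cone, such as a half-line, a second-order cone, or a semidefinite cone;*
2. *a cone of dimension at least three for which every nonzero proper face, of the cone and of its dual, is a ray;*
3. *a cone linearly isomorphic to the exponential cone.*

The second class contains the $p$-norm cones with $1<p<\infty$ and the three-dimensional power cones. The dual of a standard cone is standard.

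**Definition 3.** *The matrix $A$ is essentially linear if each block $i$ is of one of two types:*

- *Type I: there is $a_i\in\operatorname{int}K_i$ such that block $i$ of every row of $A$ is a multiple of $a_i$.*
- *Type II: there is $a_i\in\operatorname{int}K_i^*$ such that block $i$ of every null vector of $A$ is a multiple of $a_i$.*

Half-lines satisfy the condition automatically. In a block of type I, the constraints see only the scalar $a_i^Tx_i\ge0$, and the least cost of the block is linear in that scalar. In a block of type II, the equations confine $x_i$ to a line, and the cone cuts out a half-line. So for essentially linear $A$, problem (1) reduces to a linear program with one variable per block.

**Theorem 2.** *Let $K$ be a product of standard cones, and let $\phi$ be any barrier as in §1. The following are equivalent.*

*(a) $\chi_A(\mathcal H_\phi)<\infty$.*

*(b) There is a constant $C$ such that, whenever $(b,c)$ and $(b',c)$ are regular, the two instances of (1) have optimal solutions $x,x'$ with $\|x-x'\|\le C\|b-b'\|$.*

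*(c) $A$ is essentially linear.*

Statement (b) is a weak form of the proximity theorem of linear programming [5, 13], since it asks for only one close pair of solutions. For a single semidefinite block, the theorem shows that (a) and (b) fail for *every* $A$ with $2\le m\le n-2$, where $n$ is the dimension of the matrix space.

We first prove (c) $\Rightarrow$ (a) $\Rightarrow$ (b). We then derive a constant-rank condition from (b), and finally classify the subspaces that satisfy it. Only the last step uses Definition 2.

### 3.1 From Structure to Bounds

We use two facts from [14, Chapter 2]. If $\phi_i$ has parameter $\nu$, $H_i=\nabla^2\phi_i(s_i)$, and $h\in K_i$, then

$$\|h\|_{H_i}\le-\nabla\phi_i(s_i)^Th\le\sqrt\nu\,\|h\|_{H_i}.$$

Also, $H_i^{-1}$ is a Hessian of the conjugate barrier, which is a barrier of the same kind for $K_i^*$.

**Proof that (c) implies (a):** Assign one type to each block and normalize $\|a_i\|=1$. Below, $C$ denotes constants independent of $H$ and $v$.

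For type I, choose $\rho>0$ so that $a_i\pm\rho u\in K_i$ for all unit $u$. Then

$$2\rho\|u\|_{H_i}\le\|a_i+\rho u\|_{H_i}+\|a_i-\rho u\|_{H_i}\le-2\nabla\phi_i(s_i)^Ta_i\le2\sqrt\nu\,\|a_i\|_{H_i}.$$

The same argument applies to the conjugate barrier in type II. Therefore

$$\|H_i\|\le C\,a_i^TH_ia_i\ \ \text{(type I)},\qquad \|H_i^{-1}\|\le C\,a_i^TH_i^{-1}a_i\ \ \text{(type II)}. \tag{6}$$

Put $t(z)=(a_i^Tz_i)_{i=1}^p$ and $\tilde L=t(L)$. For type II, $L$ contains the hyperplane $a_i^\perp$ of $V_i$. Hence $z\in L$ exactly when $t(z)\in\tilde L$ and $z_i\in\mathbb Ra_i$ in all blocks of type I.

The vector $z=P_Hv$ minimizes $\sum_i\|z_i-v_i\|_{H_i}^2$ over $L$. For fixed $t_i$, the minimum of term $i$ is $d_i(t_i-\tilde v_i)^2$ plus a constant, with the following values.

- Type I: $d_i=a_i^TH_ia_i$, $\ \tilde v_i=a_i^TH_iv_i/d_i$, and $z_i=t_ia_i$.
- Type II: $d_i=1/(a_i^TH_i^{-1}a_i)$, $\ \tilde v_i=a_i^Tv_i$, and $z_i=v_i+(t_i-\tilde v_i)d_iH_i^{-1}a_i$.

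By (6), $\|\tilde v\|\le C\|v\|$. The optimal $t$ solves a diagonally weighted problem on the fixed subspace $\tilde L$, so Theorem 1 gives $\|t\|\le C\|v\|$. A second use of (6) gives $\|z\|\le C\|v\|$. $\square$

**Proof that (a) implies (b):** Fix $c$ and $\mu$. The central point $x_\mu(b)$ is differentiable on the open convex set $A(\operatorname{int}K^*)$. Differentiating its defining equations gives the derivative $HA^T(AHA^T)^{-1}$. Thus

$$\|x_\mu(b)-x_\mu(b')\|\le\chi_A(\mathcal H_\phi)\,\|b-b'\|.$$

For regular data, central points stay bounded as $\mu\to0$ and their limit points are optimal. Passing to a subsequence proves (b). $\square$

### 3.2 From Bounds to Constant Rank

A *test subspace* is a product $E=E_1\times\dots\times E_p$ in which each $E_i$ is either the span of a face of $K_i$ or the orthogonal complement of the span of a face of $K_i^*$. The choices $E_i=0$ and $E_i=V_i$ are included. We call a subspace $L$ *rigid* if $\dim(L\cap E)$ is constant on every connected family of test subspaces.

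For the orthant there are finitely many test subspaces, so every $L$ is rigid. For curved cones the condition is restrictive.

**Lemma 2.** *Let $E$ be a test subspace, $\eta\in E$, $\xi\in E^\perp$, and $\delta>0$. There are $x^0,x^1\in\operatorname{int}K^*$ and $s^0,s^1\in\operatorname{int}K$ with*

$$x^1-x^0=\xi,\qquad s^1-s^0=\eta,\qquad (x^j)^Ts^k\le\delta\quad(j,k\in\{0,1\}).$$

**Proof:** It suffices to treat one block. By symmetry between the two cones, assume that $E$ is the span of a face $F$ of $K$. Write $\eta=s^1-s^0$ with $s^0,s^1\in F$, and put $s=s^0+s^1$. The problem on the left below is strictly feasible and bounded below, so conic duality gives

$$\inf\{s^Tx:\ x\in K^*,\ x+\xi\in K^*\}=\max\{-z^T\xi:\ z\in K,\ s-z\in K\}.$$

Since $F$ is a face, every feasible $z$ lies in $F$. The common value is therefore zero.

Choose a feasible $x^0$ with $s^Tx^0<\delta$ and put $x^1=x^0+\xi$. Then $s^Tx^1=s^Tx^0$. The four inner products are nonnegative, so each is less than $\delta$. Finally, add one small interior vector to both $x^j$ and another to both $s^k$. $\square$

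**Lemma 3.** *If (b) holds, then for every test subspace $E$, each nonzero singular value of $S_E$ is at least $1/(C\|A\|)$. In particular, $L$ is rigid.*

**Proof:** Let $\psi(b,c)$ be the optimal value of (1). Suppose $(b^0,c^0)$ and $(b^1,c^1)$ are regular. For each $j$, the function $\tau\mapsto\psi(b^j,c^0+\tau(c^1-c^0))$ is finite and concave near $[0,1]$. Wherever it is differentiable, its derivative is $(c^1-c^0)^Tx$ for every optimal $x$. Subtract the two derivatives, apply (b), and integrate. This gives

$$|\psi(b^0,c^0)-\psi(b^0,c^1)-\psi(b^1,c^0)+\psi(b^1,c^1)|\le C\,\|b^1-b^0\|\,\|c^1-c^0\|. \tag{7}$$

Now take $\sigma,l,\eta,\xi$ as in (5), and take the points supplied by Lemma 2. Set

$$b^j=Ax^j,\qquad c^0=s^0,\qquad c^1=s^1-l.$$

These data are regular because $l\in L$. We have $0\le\psi(b^j,s^k)\le\delta$. Since $l^Tx$ is constant on each feasible set,

$$\psi(b^j,c^1)=\psi(b^j,s^1)-l^Tx^j.$$

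So the left side of (7) is at least $l^T\xi-2\delta=\sigma^2-2\delta$.

On the right side, $c^1-c^0=-\xi$ has norm $\sigma$. By (5), $b^1-b^0=A\xi=\sigma^2Al$. Letting $\delta\to0$ yields $\sigma^2\le C\|A\|\sigma^3$.

The singular values thus avoid a fixed interval $(0,\sigma_0)$. By continuity, the rank of $S_E$ is constant on connected families. $\square$

### 3.3 From Constant Rank to Structure

Rigidity is preserved by two operations.

*Duality.* The test subspaces for $K^*$ are the orthogonal complements of those for $K$, and

$$\dim(L^\perp\cap E^\perp)=n-\dim L-\dim E+\dim(L\cap E).$$

So $L$ is rigid for $K$ exactly when $L^\perp$ is rigid for $K^*$.

*Minors.* Let $\pi_J$ be the projection onto a set $J$ of blocks, and let $E'$ be a test subspace of the remaining blocks. The *minor* $M=\pi_J(L\cap(V_J\times E'))$ satisfies

$$\dim(L\cap(E_J\times E'))=\dim(M\cap E_J)+\dim(L\cap(0\times E')).$$

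So minors of a rigid subspace are rigid.

We also need the following facts about an irreducible symmetric cone [7, Chapters III and IV]. It is the cone of squares of a simple Euclidean Jordan algebra $V$ with identity $e$ and rank $r$, and we use the trace inner product.

- Every element has a spectral decomposition into $r$ orthogonal idempotents of rank one.
- The spans of the faces are the subalgebras $V(f)=\{z:f\circ z=z\}$, where $f$ is idempotent.
- The idempotents of a given rank form a connected set.
- For interior $w$, the quadratic representation $Q_w$ is a linear automorphism of the cone that preserves rank.

For symmetric matrices, $f$ is an orthogonal projector, $V(f)=\{fZf\}$, and $Q_WZ=WZW$.

A base of the exponential cone is a planar convex body with exactly one edge [12], so its extreme points form an arc. It follows that every standard cone other than a half-line has dimension at least three and a connected family of extreme rays.

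**Lemma 4.** *Let $K\subset V$ be a single standard cone other than a half-line. A rigid subspace $L$ is one of*

$$0,\qquad \mathbb Ra\ \ (a\in\operatorname{int}K),\qquad a^\perp\ \ (a\in\operatorname{int}K^*),\qquad V. \tag{8}$$

**Proof:** If $L\cap K=\{0\}$, then $L^\perp$ meets $\operatorname{int}K^*$ by separation. By duality we may therefore assume $L\cap K\ne\{0\}$. Note that if $L$ contains one extreme ray, rigidity makes it contain all of them, and then $L=V$.

*Cones of classes 2 and 3.* For these cones, a subspace of dimension at least two that meets $K\setminus\{0\}$ contains an extreme ray. In class 2 this holds because the subspace contains a boundary ray. In class 3, a supporting plane cuts out a face. A plane through the interior contains two boundary rays, which cannot both lie in the one two-dimensional face.

So either $L=V$ or $L=\mathbb Ra$ with $a\in K$. If $a$ were on the boundary, then $L^\perp$ would have dimension at least two and would meet $K^*\setminus\{0\}$. The same argument would give $L^\perp=V$, which is impossible.

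*Symmetric cones.* Choose a nonzero $x\in L\cap K$ of least rank $k$, and let $f$ be its support idempotent. Then

$$L\cap V(f)=\mathbb Rx.$$

Otherwise, moving from $x$ along an independent direction in $L\cap V(f)$ would reach a nonzero boundary point of $K\cap V(f)$, which has lower rank. If $k=r$, then $L=\mathbb Rx$. If $k=1$, then $L=V$. It remains to exclude $2\le k<r$.

By rigidity, $L\cap V(g)$ is a line for every idempotent $g$ of rank $k$. The intersection is zero for an idempotent of rank $k-1$ below $f$, and hence for every idempotent of rank $k-1$. Thus $L$ has no nonzero element of rank less than $k$.

The line $L\cap V(g)$ varies continuously over the idempotents $g$ of rank $k$, because its dimension is constant. Its nonzero elements have exactly $k$ nonzero eigenvalues. So the set of $g$ for which this line meets $K\setminus\{0\}$ is open and closed, and it contains $f$. By connectedness,

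$$\text{every element of }L\text{ of rank at most }k\text{ lies in }K\cup(-K). \tag{9}$$

Take orthogonal rank-one idempotents with $f=f_1+\dots+f_k$, and add one more, $f_{k+1}$. Put

$$g=f_2+\dots+f_{k+1},\qquad h=f_1+\dots+f_{k+1}.$$

Let $x'\in L\cap V(g)\cap K$ have rank $k$. Then $x+x'$ is interior to the cone of $V(h)$. In that algebra, let $Q$ be the quadratic representation of $(x+x')^{-1/2}$.

The elements $u=Qx$ and $h-u=Qx'$ lie in the cone and have rank $k$. Hence the $k+1$ eigenvalues of $u$ lie in $[0,1]$, with exactly one equal to $0$ and exactly one equal to $1$. Since $k+1\ge3$, some eigenvalue $\lambda$ lies strictly between them. Then

$$x-\lambda(x+x')=Q^{-1}(u-\lambda h)$$

belongs to $L$, has rank at most $k$, and lies in neither $K$ nor $-K$. This contradicts (9). $\square$

We call the two middle entries of (8) an *interior line* and an *exterior hyperplane*. An interior line is never contained in an exterior hyperplane.

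**Lemma 5.** *Let $K=K_1\times K_2$ have standard factors, and let $L$ be rigid. Then $\dim\pi_1L-\dim(L\cap V_1)\le1$.*

**Proof:** The difference equals $\dim L-\dim(L\cap V_1)-\dim(L\cap V_2)$, so it is symmetric in the blocks. It is also unchanged by duality, since $\pi_iL^\perp$ is the orthogonal complement of $L\cap V_i$ in $V_i$.

Suppose that the difference is at least two. Then neither factor is a half-line. Both $L\cap V_i$ and $\pi_iL$ are minors, so by Lemma 4 the pair $(L\cap V_i,\pi_iL)$ is

$$(0,V_i),\qquad(\text{interior line},V_i),\qquad\text{or}\qquad(0,\text{exterior hyperplane}).$$

Duality exchanges the last two cases, so we may assume $\pi_2L=V_2$.

Let $q$ span an extreme ray of $K_2$. Then $q\in\pi_2L$ and $q\notin L\cap V_2$. Hence the minor

$$M_q=\pi_1(L\cap(V_1\times\mathbb Rq))$$

contains $L\cap V_1$ with codimension exactly one. Since $\dim V_1\ge3$, no two-dimensional entry of (8) contains an interior line. Therefore $L\cap V_1=0$ and $M_q$ is an interior line. This forces $\pi_1L=V_1$, and we can repeat the argument with the blocks exchanged.

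It follows that $L=\{(Rz,z):z\in V_2\}$ for an invertible $R$. Moreover, $R$ maps each extreme ray of $K_2$ into $\pm\operatorname{int}K_1$, and $R^{-1}$ maps each extreme ray of $K_1$ into $\pm\operatorname{int}K_2$. By connectedness the sign for $R$ is constant, so $R$ maps all of $K_2\setminus\{0\}$ into $\pm\operatorname{int}K_1$. An extreme vector $q'$ of $K_1$ then satisfies $q'=R(R^{-1}q')\in\pm\operatorname{int}K_1$, a contradiction. $\square$

**Lemma 6.** *If $K$ is a product of standard cones and $L$ is rigid, then $A$ is essentially linear.*

**Proof:** Take a block that is not a half-line, and number it first. Put

$$M_j=\pi_1\big(L\cap(V_1\times\dots\times V_j\times0\times\dots\times0)\big).$$

These minors increase from $M_1=L\cap V_1$ to $M_p=\pi_1L$, and each appears in (8).

Consider the minor of $L$ on blocks $1$ and $j$ obtained by leaving blocks $2,\dots,j-1$ free and setting the later blocks to zero. Its intersection with $V_1$ is $M_{j-1}$, and its projection on $V_1$ is $M_j$. By Lemma 5, $\dim M_j\le\dim M_{j-1}+1$.

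There are only two kinds of inclusion of codimension one in (8): zero in an interior line, and an exterior hyperplane in $V_1$. So either $\pi_1L$ lies in an interior line, which is type I, or $L\cap V_1$ contains an exterior hyperplane, which is type II. $\square$

Lemmas 3 and 6 show that (b) implies (c). The proof of Theorem 2 is complete.

### 3.4 The Rate of Growth

An infinite supremum might be harmless if it were approached very slowly. We now rule this out for symmetric cones. For $\phi=-\log\det$, the family $\mathcal H_\phi$ is $\{Q_w:w\in\operatorname{int}K\}$, which is also the family of Nesterov–Todd weights [15]. Put

$$\bar\chi_A(t)=\sup\{\|P_H\|:\ H=Q_w,\ \kappa(H)\le t\}.$$

**Theorem 3.** *Let $K$ be a product of irreducible symmetric cones, and suppose that $A$ is not essentially linear. Then*

$$\bar\chi_A(t)\ge t^{1/6}/4$$

*for all sufficiently large $t$. For a single block, $\bar\chi_A(t)\ge t^{1/4}/4$ for all sufficiently large $t$. There is an example with two second-order cones for which $\bar\chi_A(t)=\Theta(t^{1/6})$.*

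**Proof:** By Lemma 6, the rank of $S_E$ varies on some connected family of test subspaces. One of the ordered singular values therefore takes every value in an interval $[0,\sigma_0]$ with $\sigma_0>0$. For $T\ge\max(1,4/\sigma_0^2)$, choose $E$ at which this singular value equals $2/\sqrt T$.

If $w=\alpha f+\beta(e-f)$, then $Q_w$ acts as $\alpha^2$ on $V(f)$, as $\beta^2$ on $V(e-f)$, and as $\alpha\beta$ on their orthogonal complement. Choose the blocks of $w$ as follows:

$$w_i=\begin{cases}f+T(e-f)&\text{if }E_i=V_i(f),\\ T^{1/2}f+T^{-1/2}(e-f)&\text{if }E_i=V_i(f)^\perp.\end{cases}$$

Then $E$ is invariant under $H=Q_w$. The eigenvalues of $H$ lie in $\{T^{-1},1\}$ on $E$ and in $\{T,T^2\}$ on $E^\perp$. Lemma 1 gives $\|P_H\|\ge\sqrt T/4$. Also $\kappa(H)\le T^3$, and $\kappa(H)\le T^2$ if there is one block. This proves the lower bounds.

For the example, let both factors be $\{z\in\mathbb R^3:z_1\ge\|(z_2,z_3)\|\}$. Let $R=\operatorname{diag}(2,1,1)$ and $A=[R\ \ I]$. Then

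$$L=\{(Rz,z)\},\qquad L^\perp=\{(z,-Rz)\},$$

and $A$ is not essentially linear.

In each block, the three eigenvalues of $Q_w$ form a geometric progression. The eigenvectors for the largest and smallest may be taken on boundary rays. Merge the two ordered lists into $h_1\ge\dots\ge h_6$. Let $N$ be the $6\times3$ matrix that expresses an orthonormal basis of $L$ in this orthonormal eigenbasis.

The first two eigenvectors either lie in one block or span a boundary line in each block. The same is true of the last two. Neither $L$ nor $L^\perp$ meets such a plane except at zero, because $R$ is invertible and maps boundary rays into the interior. Hence rows $1,2$ of $N$ are independent, and rows $1,\dots,4$ have rank three. These eigenbases form a compact set, so

$$\delta_{123}^2+\delta_{124}^2\ge\gamma$$

for some $\gamma>0$ independent of $w$.

The singular values of $N_B$ are at most one, so $\|N_B^{-1}\|\le1/|\delta_B|$. By (4),

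$$\|P_H\|\le\frac1Z\sum_Bh_B|\delta_B|,\qquad Z=\sum_Bh_B\delta_B^2.$$

If the first three eigenvectors lie in one block, then $|\delta_{123}|$ is one of two positive constants, and $\|P_H\|\le20/\delta_{123}^2$.

Otherwise put $g=h_3/h_4$. We have $Z\ge\gamma h_{124}$ and $Z\ge h_{123}\delta_{123}^2$, so $Z\ge|\delta_{123}|\sqrt{\gamma h_{123}h_{124}}$. The other nineteen sets $B$ have $h_B\le h_{124}$. Thus

$$\|P_H\|\le\sqrt{g/\gamma}+19/\gamma.$$

Both progressions cross the gap between $h_3$ and $h_4$, so both have ratio at least $g$. One has two terms above the gap, which gives $h_1\ge gh_3$. The other has two terms below it, which gives $h_6\le h_4/g$. So $\kappa(H)\ge g^3$, and $\|P_H\|=O(\kappa(H)^{1/6})$. $\square$

Lemma 1 uses only inequalities between quadratic forms. The lower bounds therefore persist, up to constants, if each $Q_w$ is replaced by a weight matrix that is spectrally equivalent to it within a fixed factor.

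## 4 Arbitrary Weights

We now drop all structure on the weights and ask for a bound for every $A$, as in Theorem 1. Forsgren [8] obtained such a bound for diagonally dominant weights by decomposing them into rank-one terms from a fixed finite list. The next theorem shows that such a list must always exist.

**Theorem 4.** *For a family $\mathcal H$ of symmetric positive definite $n\times n$ matrices, the following are equivalent.*

*(a) $\chi_A(\mathcal H)<\infty$ for every $A$ with $n$ columns and full row rank.*

*(b) There is a matrix $U$, with finitely many columns, such that every $H\in\mathcal H$ equals $UDU^T$ for some nonnegative diagonal $D$.*

**Proof:** The implication (b) $\Rightarrow$ (a) is Forsgren's argument. With $B=AU$,

$$(AHA^T)^{-1}AH=(BDB^T)^{-1}BD\,U^T.$$

Theorem 1 bounds the right side, and zero diagonal entries are covered by continuity.

Now assume (a).

*Step 1: finitely many limits.* Order eigenvalues increasingly. Call $E$ a *limit subspace* if it is the limit of the spans of the first $j$ eigenvectors along a sequence in $\mathcal H$ with $\lambda_{j+1}/\lambda_j\to\infty$.

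Suppose there are infinitely many limit subspaces. Then some sequence $E^{(k)}$ of them, all of one dimension, converges to a subspace $L$ with $E^{(k)}\ne L$. For this $L$, the norms $\sigma_k=\|S_{E^{(k)}}\|$ are positive and tend to zero. Applying Lemma 1 along the sequence that defines $E^{(k)}$ gives $\sup_H\|P_H\|\ge1/(2\sigma_k)$. This contradicts (a).

*Step 2: candidate cones.* Let $E$ be zero or a limit subspace, and let $N$ be a positive integer. The matrices with kernel $E$ and nonzero eigenvalues in $[1/N,N]$ form a compact subset of the open cone of positive definite forms on $E^\perp$. Cover this subset by finitely many simplices inside that cone.

Let $\mathcal C_N$ be the convex cone generated by all the vertices, over the finitely many $E$. Each vertex is a sum of rank-one positive semidefinite matrices. So (b) follows if $\mathcal H\subset\mathcal C_N$ for some $N$.

Suppose instead that $H_N\in\mathcal H\setminus\mathcal C_N$ for every $N$. Pass to a subsequence on which the eigenvectors converge and each ratio of consecutive eigenvalues converges in $[1,\infty]$. The infinite limits divide the eigenvalues into groups $1,\dots,q$. We write $H$ for $H_N$, take $N$ large, and let $C$ denote constants independent of $N$.

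Let $\mu_j$ be the least eigenvalue in group $j$. That group lies in $[\mu_j,C\mu_j]$, and $\mu_j/\mu_{j+1}\to0$. The span $\tilde E_j$ of the eigenvectors in the first $j$ groups converges to a subspace $E_j$. Here $E_0=0$, $E_q=\mathbb R^n$, and the others are limit subspaces.

*Step 3: two estimates.* Since $\tilde E_{j-1}\to E_{j-1}$,

$$z^THz\ge\tfrac12\mu_j\|z\|^2\qquad(z\perp E_{j-1}). \tag{10}$$

Let $P_j$ be the $H$-orthogonal projection onto the fixed subspace $E_j$. By (a), $\|P_j\|\le C$. For $\tilde z\in\tilde E_j$,

$$\|\tilde z-P_j\tilde z\|\le(1+C)\operatorname{dist}(\tilde z,E_j)=o(1)\|\tilde z\|.$$

The two subspaces have equal dimension. So each $z\in E_j$ equals $P_j\tilde z$ for some $\tilde z\in\tilde E_j$ with $\|\tilde z\|\le2\|z\|$. Hence

$$\|z\|_H^2\le\|\tilde z\|_H^2\le C\mu_j\|z\|^2.$$

For any $u$ we have $z^THu=z^THP_ju\le\|z\|_H\|P_ju\|_H$. Therefore, for a constant $C_1$,

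$$\|Hz\|\le C_1\mu_j\|z\|\qquad(z\in E_j). \tag{11}$$

*Step 4: decomposition.* Let $\Pi_j$ be the orthogonal projector onto $E_j\cap E_{j-1}^\perp$. Put $R_j=\Pi_{j+1}+\dots+\Pi_q$ and $M=4C_1^2+1$. Define

$$G_j=\Pi_jH\Pi_j+\Pi_jHR_j+R_jH\Pi_j+M\mu_jR_j-M(\mu_1+\dots+\mu_{j-1})\Pi_j.$$

The terms containing $M$ cancel in the sum, so $\sum_jG_j=H$. The matrix $G_j$ vanishes on $E_{j-1}$, and $\|G_j\|\le C\mu_j$ by (11).

For $z\perp E_{j-1}$, put $\alpha=\|\Pi_jz\|$ and $\beta=\|R_jz\|$. By (10) and (11),

$$\frac{z^TG_jz}{\mu_j}\ge\left(\tfrac12-o(1)\right)\alpha^2-2C_1\alpha\beta+M\beta^2\ge\left(\tfrac14-o(1)\right)\alpha^2+\beta^2.$$

Thus, for large $N$, the matrix $G_j/\mu_j$ has kernel $E_{j-1}$ and nonzero eigenvalues in $[1/8,C]$. It belongs to $\mathcal C_N$, and so does $H_N$. This is a contradiction. $\square$

Neither of Theorems 2 and 4 contains the other. For a family without a decomposition, Theorem 4 produces one bad matrix $A$, whereas Theorem 2 identifies all of them for its cones. Some restriction on the factors in Theorem 2 is also needed. The logarithmic barrier of the cone over a square, for example, has a finite bound for every $A$.

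## 5 Consequences for Algorithms

We return to Definition 1. Arithmetic is binary with rounding to nearest, and we ignore overflow and underflow.

**Corollary 1.** *If $\chi_A(\mathcal H)=\infty$, then no algorithm with floating-point output satisfies Definition 1 for all $H\in\mathcal H$ and all real $v$, even if it has exact access to the data. In particular, this holds for $\mathcal H_\phi$ when $K$ is a product of standard cones and $A$ is not essentially linear.*

**Proof:** Choose $H$ and $v$ so that some ratio $|\Delta y_j|/\|v\|$ is as large as desired. Rescale $v$ so that $\Delta y_j$ lies midway between consecutive floating-point numbers. Every possible output then has error at least $\epsilon|\Delta y_j|/2$. $\square$

In the other direction, Hough [10, §5] notes that the COD algorithm can be used once a diagonal decomposition has been found accurately. For integer $U$, it can be found from the entries of $H$.

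**Corollary 2.** *Suppose that Theorem 4(b) holds with an integer matrix $U$, and that $A$ is an integer matrix. For $\epsilon$ sufficiently small in terms of $A$ and $U$, there is an algorithm that is stable for all floating-point $H\in\mathcal H$ and $v$.*

**Proof:** By Carathéodory's theorem, $H=\sum_{j\in J}d_ju_ju_j^T$, where the $d_j$ are positive and the matrices $u_ju_j^T$ are linearly independent. For each such index set $J$, the coefficients $d_j$ and the equations for membership in the span are fixed rational linear forms in the entries of $H$.

After clearing denominators, each form is a floating-point sum of bounded length. Such a sum can be faithfully rounded in working precision [18], which gives its exact sign and relative error $O(\epsilon)$. Trying all $J$ therefore finds a valid one, together with $\hat D=D(I+\Theta)$, where $\Theta$ is diagonal and $\|\Theta\|=O(\epsilon)$.

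Put $B=AU_J$, which has rank $m$ and is exactly representable. The residual $\rho=U_J^Tv-B^T\Delta y$ satisfies $BD\rho=0$. Replacing $D$ by $\hat D$ thus changes the solution by

$$(B\hat DB^T)^{-1}B\hat D\,\big(I-(I+\Theta)^{-1}\big)\rho.$$

By Theorem 1 this is $O(\epsilon)\|v\|$, and so is the effect of rounding $U_J^Tv$. Finally, apply the COD algorithm, which is stable for diagonal weights [11], to $B$ and $\hat D$. There are finitely many $J$, so all constants depend only on $A$ and $U$. $\square$

Corollary 2 makes no claim about efficiency. Corollary 1 concerns guarantees that are uniform over weights and right-hand sides. It does not prevent accurate computation on a particular well-posed instance.

## 6 Related Work

Theorem 1 is the basis of the stability theory in [10, 11, 22] and of the complexity bound of Vavasis and Ye [23]. Peña, Vera, and Zuluaga [17] relate $\chi_A$ to Hoffman constants, and related proximity bounds drive recent first-order methods [4]. Bondar and Vavasis [2] show that the associated condition measures grow exponentially with the number of steps in the Ben-Tal–Nemirovski polyhedral approximation of the disk.

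The positive results for nondiagonal weights closest to ours are those of Forsgren [8], for diagonally dominant matrices, and of Forsgren and Sporre [9], for weights arising in convex quadratic programming. Chamberlain and Leamer [3] had observed that unrestricted matrix weights can place a weighted average essentially anywhere. Theorem 4 supplies the necessary condition between these results. The role of constant rank has a precedent in Wei's study [25] of perturbations of diagonally scaled pseudoinverses, and Lemma 1 is a quantitative form of that mechanism.

For conic problems, Sturm and Zhang [20] showed that the uniform sensitivity bounds for the linear programming central path can fail in semidefinite programming. They also obtained bounds for a fixed instance under strict feasibility and strict complementarity. Walkup and Wets [24] characterized polyhedra by the Lipschitz behavior of their sections under all linear maps. Pataki [16] characterized the semidefinite systems that have strong duality for every objective. Theorem 2 differs from these results in classifying, one matrix at a time, all cases in which the uniform bound holds. To our knowledge, this classification, the exponent in Theorem 3, and the necessity part of Theorem 4 have not appeared in the literature.

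## 7 Conclusions

For products of standard cones, Dikin's bound and the proximity theorem hold for exactly the same constraint matrices, and those matrices describe linear programs in disguise. For symmetric cones, every other matrix suffers worst-case growth of at least the sixth root of the condition number of the weights. For general families of weights, a bound for all constraint matrices is equivalent to a fixed diagonal decomposition.

These results mark the limits of the program in [10]. An error analysis for semidefinite or second-order cone programs that are not essentially linear must use information beyond $A$, or must measure error differently from Definition 1. Two questions remain open here: the exact growth exponent for a given $A$, and the classification for other factors, such as general homogeneous cones.
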